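# A SHORT PROOF OF NASHED'S DECOMPOSITION THEOREM

Claude

*Autonomous unpublished manuscript*

**1.** This note gives a short proof of the following theorem of Nashed [**5**, Theorem 3]. If $P$ is the closest-point map on a nonempty closed convex set in a Hilbert space, then the equation $x+Px=u$ has exactly one solution, which varies continuously with $u$ and is the limit of an averaging iteration. We read all of these assertions, with the sharp rate of convergence, from one inequality, and we obtain that inequality directly from the definition of $P$. The whole proof is in §3.

In §4 we give an independent proof which is somewhat longer but uses no inner product. It yields the theorem in uniformly convex Banach spaces. In strictly convex reflexive spaces it yields existence, uniqueness and weak convergence, and an example shows that norm convergence can fail there. These results address a question in [**5**, Remark 3].

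**2.** Let $C$ be a nonempty closed convex subset of a real or complex Hilbert space $H$, and let $Py$ be the point of $C$ nearest to $y$. That this point exists and is unique is the only fact about $P$ assumed in §3. The iteration in question is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(u-Px_n),\qquad a\le\alpha_n\le b, \tag{1}$$

where $a\le b$ are the roots of $\alpha^2-\alpha+q=0$. The range $0<q<1/2$ is printed in [**5**], but the condition on $\alpha_n$ has a meaning only when the roots are real, that is, when $q\le 1/4$. The hypothesis, which we keep throughout, is therefore exactly

$$0<a\le b<1,\qquad a+b=1.$$

Nashed starts from the variational characterization of closest points and shows that $P$ is monotone and nonexpansive. He obtains the solution from a theorem of Browder, or alternatively from the contraction principle, and deduces convergence from a general theorem on monotone operator equations [**5**, Theorem 2]. With the constants $m=1$, $M=2$, that theorem admits only steps $\alpha_n<1/2$, so it does not cover all of $[a,b]$. In a closing remark he observes that the solution is $u-P(u/2)$. We take this formula from him.

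The shortest complete argument previously known to us is assembled from standard results. The variational characterization shows that $P$ is firmly nonexpansive, and hence that $2P-I$ is nonexpansive (see [**1**, Propositions 1–3] or [**2**, Chapter 4]). Each step of (1) is then a contraction. Existence comes from the contraction principle or from a separate verification of Nashed's formula, and continuity from one more estimate.

Inequality (2) below is what the nonexpansiveness of $2P-I$ would say about an arbitrary point and the solution. The device of adding two minimality conditions, by which we prove it, is classical [**3**], [**5**]. The simplification is that (2) can be proved *before* $u-P(u/2)$ is known to be a solution. Existence then becomes a special case of the estimate needed for convergence. No fixed-point theorem, no preliminary lemma on $P$, and no separate verification of the formula is required.

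**3. The decomposition theorem.**

THEOREM 1. *Let $C$ be a nonempty closed convex set in a Hilbert space $H$. For every $u\in H$ the equation $x+Px=u$ has exactly one solution $x$, and the map $u\mapsto x$ is nonexpansive. For every $x_0\in H$ the sequence* (1) *satisfies*

$$\|x_n-x\|\le b^n\|x_0-x\|.$$

PROOF. Put $p=P(u/2)$ and $x=u-p$. We claim that

$$\big\|(y+Py-u)-\tfrac32(y-x)\big\|\le\tfrac12\|y-x\|\qquad\text{for all }y\in H. \tag{2}$$

Write $h=y-x$ and $d=Py-p$. For $0<t\le1$ the points $Py-td$ and $p+td/2$ lie in $C$, so the definition of $P$ gives

$$\|y-Py\|^2\le\|y-Py+td\|^2,\qquad \|2p-u\|^2\le\|2p-u+td\|^2.$$

Since $(y-Py)+(2p-u)=h-d$, the sum of these inequalities is $0\le 2t\operatorname{Re}\langle h-d,d\rangle+2t^2\|d\|^2$. Dividing by $t$ and letting $t\to0$, we get $\operatorname{Re}\langle h-d,d\rangle\ge0$, or equivalently $\|d-\frac12h\|\le\frac12\|h\|$. This is (2), because $y+Py-u=h+d$.

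Taking $y=x$ in (2) gives $x+Px=u$.

Taking any $y$ with $y+Py=v$ gives $\|y-x\|\le\|v-u\|$ by the triangle inequality. This proves uniqueness and nonexpansiveness.

Taking $y=x_n$, and writing (1) as $x_{n+1}=x_n-\alpha_n(x_n+Px_n-u)$, gives

$$\|x_{n+1}-x\|\le\big(|1-\tfrac32\alpha_n|+\tfrac12\alpha_n\big)\|x_n-x\|.$$

The factor equals $\max\{1-\alpha_n,\,2\alpha_n-1\}$, which is at most $b$. ∎

REMARK 1. The bound is attained when $C=\{0\}$ and $\alpha_n=a$. The factor $\max\{1-\alpha,2\alpha-1\}$ is the known one for a gradient step on a 1-strongly convex function with 2-Lipschitz gradient. Inequality (2) corresponds to the disc with diameter $[1,2]$ in the geometric treatment of such steps in [**7**].

**4. A proof without the inner product.** In a normed space of dimension at least three, the closest-point maps on closed convex sets are all nonexpansive only if the norm comes from an inner product [**6**]. The contraction argument therefore does not carry over. Instead we follow the distance from $x_n$ to $C$, which the triangle inequality controls. We have not found this argument in the literature.

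We use two standard facts.

(A) If $C$ is a nonempty closed convex set in a strictly convex reflexive space, each point $w$ has a unique closest point $Pw\in C$. Every sequence $m_n\in C$ with $\|m_n-w\|\to\|Pw-w\|$ converges weakly to $Pw$, and converges in norm if the space is uniformly convex.

Indeed, a minimizing sequence is bounded, its weak cluster points are closest points, and strict convexity allows only one of these. In a uniformly convex space, weak convergence together with convergence of norms implies norm convergence. See [**4**, Chapter 5].

(B) If real numbers satisfy $t_{n+1}\le kt_n+\eta_n$, where $0\le k<1$ and $\eta_n\to0$, then $\limsup t_n\le0$.

THEOREM 2. *Let $C$ be a nonempty closed convex set in a strictly convex reflexive Banach space $X$, and let $u\in X$. Then $x=u-P(u/2)$ is the only solution of $x+Px=u$, and the sequence* (1) *converges weakly to $x$ for every $x_0\in X$. If $X$ is uniformly convex, the convergence is in norm and $x$ is a continuous function of $u$.*

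PROOF. Translating $C$, $x$ and the $x_n$ by $-u/2$ reduces the equation and the iteration to the case $u=0$. Put $p=P0$. For $c\in C$ we have $(p+c)/2\in C$, so $\|p+c\|\ge\|2p\|$. Thus $P(-p)=p$, and $x=-p$ is a solution.

Write $p_n=Px_n$ and $\delta_n=\|x_n-p_n\|$. Define $c_n\in C$ by

$$c_0=p,\qquad c_{n+1}=(1-\alpha_n)c_n+\alpha_np_n.$$

Then $x_{n+1}+c_{n+1}=(1-\alpha_n)(x_n+c_n)$, so $\varepsilon_n=\|x_n+c_n\|\to0$. The convex combination

$$z_n=(\alpha_n-a)c_n+(b-\alpha_n)p_n+2ap$$

lies in $C$ and satisfies

$$x_{n+1}-z_n=b(x_n-p_n)-2ap-(\alpha_n-a)(x_n+c_n).$$

Hence $\delta_{n+1}\le b\delta_n+2a\|p\|+\varepsilon_n$. By (B), applied to $\delta_n-2\|p\|$, we get $\limsup\delta_n\le2\|p\|$.

The midpoints $m_n=(c_n+p_n)/2$ lie in $C$, and $\|p\|\le\|m_n\|\le(\delta_n+\varepsilon_n)/2$. By (A), $m_n\to p$ weakly. Now

$$c_{n+1}-p=(1-2\alpha_n)(c_n-p)+2\alpha_n(m_n-p),\qquad |1-2\alpha_n|\le1-2a<1.$$

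Applying (B) to $|f(c_n-p)|$ for each $f\in X^*$ shows that $c_n\to p$ weakly, and so $x_n\to-p$ weakly. Any solution taken as $x_0$ gives a constant sequence, so the solution is unique.

If $X$ is uniformly convex, then $m_n\to p$ in norm, and we apply (B) to $\|c_n-p\|$ instead. Moreover, if $w_k\to w$, then $\|Pw_k-w\|\le\|Pw-w\|+2\|w_k-w\|$, so $Pw_k\to Pw$ by (A). Thus $u-P(u/2)$ is continuous in $u$. ∎

REMARK 2. Nashed asked whether the convergence property in his theorem characterizes strictly convex reflexive spaces. With weak convergence it does, in the following sense. *A Banach space is strictly convex and reflexive if and only if, for every nonempty closed convex $C$ and every $u$, there is exactly one $x$ such that $u-x$ is a closest point of $C$ to $x$, and all sequences* (1) *converge weakly to this $x$.*

Necessity is Theorem 2. Sufficiency uses only the existence and uniqueness of $x$. In any normed space, a point $p\in C$ is closest to $u-p$ if and only if it is closest to $u/2$. The first paragraph of the preceding proof gives the "if" part. Conversely, if $p$ is closest to $u-p$, then for $c\in C$,

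$$\|u/2-c\|\ge\|u-p-c\|-\|u/2-p\|\ge\|u/2-p\|.$$

So every point has exactly one closest point in every nonempty closed convex set. By the Day–James theorem [**4**, §5.1], this property is equivalent to strict convexity together with reflexivity.

REMARK 3. With norm convergence the characterization is false. Let $e_0,e_1,\dots$ be the unit vectors of real $\ell^2$, and define a bounded injective operator by $Ae_j=6^{-j}(e_j+e_{j+1})$. Give $X=\mathbb R\times\ell^2$ the norm

$$\|(s,z)\|^2=\max\{2|s|,\|z\|_2\}^2+s^2+\|Az\|_2^2.$$

This norm is equivalent to a Hilbert norm, so $X$ is reflexive. Its square is a convex function plus a positive definite quadratic form, so $X$ is strictly convex.

Let $K$ be the closed convex hull of the vectors $k_j=2e_{j+1}-e_j$, $j\ge0$. Put $C=\{1\}\times K$ and $x_n=-(1,e_n)$. For $k\in K$ we have $\|e_n+k\|_2\le1+\sqrt5<4$ and $e_n+k=2e_{n+1}+(k-k_n)$. Therefore

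$$\begin{aligned}\|x_n-(1,k)\|^2&=20+\|A(e_n+k)\|_2^2\\&\ge\|x_n-(1,k_n)\|^2+4\langle Ae_{n+1},A(k-k_n)\rangle.\end{aligned} \tag{3}$$

The number $6^{2n+2}\langle Ae_{n+1},Ak_j\rangle$ equals $12,\ -2,\ -5/3,\ -1/6$ for $j=n-1,\ n,\ n+1,\ n+2$ respectively, and is zero for all other $j$. It is least at $j=n$, so the last term of (3) is nonnegative on $K$. Hence $Px_n=(1,k_n)$, and

$$\tfrac12x_n-\tfrac12Px_n=-(1,e_{n+1})=x_{n+1}.$$

Thus $(x_n)$ is the sequence (1) with $u=0$ and $\alpha_n=1/2$, and it does not converge in norm.
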